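# SENSITIVITY ANALYSIS FOR METRIC TRAVELING SALESMAN PROBLEMS WITHOUT AN OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

The tolerance of an edge is the largest change of its weight under which a shortest Hamiltonian tour (or path) stays optimal. It is a difference of two optimal values. For weights satisfying the triangle inequality, the optimal value has no approximation scheme unless P = NP. We show that the difference has an additive one.

For every fixed $\varepsilon>0$, all edge tolerances of a symmetric or asymmetric metric instance can be computed in polynomial time with additive error $\varepsilon L$, where $L$ is the length of a shortest tour. No optimal or near-optimal solution is needed. The same holds for the effect of any fixed number of inserted cities, deleted cities and changed weights.

For symmetric metrics the running time is $2^{2^{O(1/\varepsilon)}}n^{O(1)}$. Under the Exponential Time Hypothesis, $O(1/\varepsilon)$ cannot be replaced by $o(1/\varepsilon)$, even if an optimal tour and penalties proving a zero duality gap are supplied.

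## 1. Introduction

Sensitivity analysis asks how the optimum of a problem reacts to changes of the data. It is usually treated as a second phase, which begins once the problem has been solved. We study it for the shortest Hamiltonian tour problem (SHTP) and the shortest Hamiltonian path problem with fixed ends (SHPP). The basic quantity is the tolerance of an edge. It equals the increase of the optimal value when the edge is forbidden or forced.

Libura [15] derived lower bounds on tolerances from the Held–Karp relaxation. These bounds start from an optimal solution, and they lose the duality gap, which can be a constant fraction of the optimal tour length $L$. Later bounds use a list of best tours [16]. Exact tolerances are as hard to compute as an optimal solution [9]. Approximating the two optimal values separately leaves an error proportional to $L$, since the symmetric metric SHTP is NP-hard to approximate within any factor below $123/122$ [11].

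In this paper we show that, for metric weights, sensitivity analysis is easier to approximate than the problem itself. For every fixed $\varepsilon>0$ we compute all tolerances within $\varepsilon L$ in polynomial time *from the weight matrix alone*. More generally, consider all problems obtained from one metric instance by a fixed number of local changes. We compute all their optimal values within $\varepsilon L$, up to one common additive constant. The hardness of approximation is thus confined to that constant.

The error is additive, so the result is informative only for changes whose effect is not negligible compared with $L$. This limitation cannot be avoided. For symmetric metrics we obtain error $O(L/\log\log n)$ in polynomial time. Under the Exponential Time Hypothesis (ETH) [10], error $o(L/\log\log n)$ is impossible in polynomial time even when optimal primal and dual solutions are given. In this sense, knowing the optimum does not help.

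The method has two parts. First, any solution of length $O(L)$ for one problem can be turned into a solution of the other with almost no increase of its *excess* over the optimum. Second, we move back and forth between the two problems until no progress is made. The two excesses, although unknown, are then nearly equal, and they cancel.

Related work on reoptimization assumes that an optimal tour of the old instance is given. It obtains constant ratios, such as $7/5$ for a changed weight [5] and $4/3$ for an inserted city [2]. For Steiner trees, Bilò [4] obtained approximation schemes in that model by exchanging pieces between the old and the new solution. The closest techniques are those of Traub, Vygen and Zenklusen [19], who reduce the path problem to the tour problem. From them we take the notion of an interface, and the idea that either an interface is cheap to repair or much weight lies in small cuts. Li [14] gave an asymmetric reduction whose dynamic program, like ours in section 3, takes its vertex sets from a rough solution. Both reductions inherit the error of the approximation algorithm they call. Section 4 also uses moats [8], portals [1], sparse and dense balls [3], ball separators [13], and contraction to small treewidth [12].

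Section 2 states the main results and derives them from a transfer theorem. That theorem is proved for arbitrary metrics in section 3, and with a better running time for symmetric metrics in section 4. Section 5 contains the lower bound and conclusions.

## 2. Notation and main results

Let $V$ be a set of $n$ cities. A *metric* is a nonnegative rational function $c$ on $V\times V$ which satisfies $c(v,v)=0$ and the triangle inequality. Symmetry is assumed only where stated; otherwise edges are directed. We write $l(\cdot)$ for total weight and $L$ for the length of a shortest tour. We assume $L>0$. Note that $c(u,v)\le L$ for all $u,v$.

For an absolute constant $\alpha$, a tour of length $\hat L\le\alpha L$ can be found in polynomial time. For symmetric metrics one doubles a shortest spanning tree, and for arbitrary metrics this is the main theorem of [18].

The integer $k$ below is fixed, and constants in $O(\cdot)$ may depend on it. The symbol $n^{O(1)}$ denotes a polynomial in the input size. All algorithms are deterministic.

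Let $\mathcal H$ be the set of feasible solutions of the SHTP or the SHPP, and let $l^*$ be the optimal value. Put

$$\tau^+(e)=\min\{l(H):H\in\mathcal H,\ e\notin H\}-l^*,\qquad \tau^-(e)=\min\{l(H):H\in\mathcal H,\ e\in H\}-l^* .$$

Let $H^o$ be any optimal solution. The upper tolerance of $e\in H^o$ is $\tau^+(e)$, the lower tolerance of $e\notin H^o$ is $\tau^-(e)$, and the remaining tolerances are infinite [15, Proposition 1].

A *$k$-interface* $\Phi$ consists of a set $X_\Phi\subseteq V$ with $|X_\Phi|\le k$ and pairs $(s_1,t_1),\dots,(s_j,t_j)$ of elements of $X_\Phi$, where $1\le j\le k$. A *$\Phi$-cover* consists of $j$ sequences of cities, the $i$-th leading from $s_i$ to $t_i$, whose interiors together list the cities of $V\setminus X_\Phi$, each exactly once. Let $\mathrm{opt}(\Phi)$ be the least length of a $\Phi$-cover. The *excess* of a $\Phi$-cover $H$ is

$$\mathrm{ex}(H)=l(H)-\mathrm{opt}(\Phi).$$

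Any $j$ walks which join the pairs and together visit $V\setminus X_\Phi$ can be shortcut to a $\Phi$-cover of no greater length. Inserting $V\setminus X_\Phi$ between $s_1$ and $t_1$ in the order of a tour shows that $\mathrm{opt}(\Phi)\le(k+2)L$. In the same way we can find a $\Phi$-cover of length at most $(\alpha+k+1)L$.

**Theorem 1.** *Fix $k$ and $0<\varepsilon\le1$. Given a metric and two $k$-interfaces $\Phi,\Psi$, the number $\mathrm{opt}(\Psi)-\mathrm{opt}(\Phi)$ can be computed within $\varepsilon L$ in polynomial time. For symmetric metrics the time is $2^{2^{O(1/\varepsilon)}}n^{O(1)}$.*

The proof uses the following transfer theorem, which is proved in sections 3 and 4. Put $\beta=\alpha+6$.

**Theorem 2.** *Fix $k$ and $0<\eta\le1$. Given a metric, two $k$-interfaces $\Phi,\Psi$ and a $\Phi$-cover $H$ with $l(H)\le\beta kL$, one can find in polynomial time a $\Psi$-cover of excess at most $\mathrm{ex}(H)+\eta L$. For symmetric metrics the time is $2^{2^{O(1/\eta)}}n^{O(1)}$.*

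**Proof of Theorem 1.** Let $\eta=\varepsilon/2$ and run the following algorithm.

Step 1 *(Initialization).* Find a $\Phi$-cover $H$ with $l(H)\le(\alpha+k+1)L$.

Step 2 *(Round trip).* Use Theorem 2 to transfer $H$ to a $\Psi$-cover $H_1$, and then $H_1$ to a $\Phi$-cover $H_2$.

Step 3 *(Test).* If $l(H_2)<l(H)-\eta\hat L/\alpha$, set $H:=H_2$ and return to Step 2. Otherwise output $l(H_1)-l(H)$.

The length of $H$ never increases, and $l(H_1)\le\mathrm{opt}(\Psi)+l(H)+L\le\beta kL$. So Theorem 2 always applies. Each repetition shortens $H$ by at least $\eta L/\alpha$, so there are $O(1/\eta)$ repetitions. At termination,

$$\mathrm{ex}(H)-\eta L\ \le\ \mathrm{ex}(H_2)\ \le\ \mathrm{ex}(H_1)+\eta L\ \le\ \mathrm{ex}(H)+2\eta L .$$

Hence $|\mathrm{ex}(H_1)-\mathrm{ex}(H)|\le2\eta L$. The output differs from $\mathrm{opt}(\Psi)-\mathrm{opt}(\Phi)$ by exactly $\mathrm{ex}(H_1)-\mathrm{ex}(H)$. □

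**Corollary 1.** *For the metric SHTP or SHPP and fixed $\varepsilon>0$, one can compute in polynomial time, from the instance alone, numbers $d^\pm(e)$ for all edges $e$ such that*

$$\tau^\pm(e)-\varepsilon L\le d^\pm(e)\le\tau^\pm(e).$$

*For symmetric metrics the time is $2^{2^{O(1/\varepsilon)}}n^{O(1)}$. In that case error $O(L/\log\log n)$ is attainable in polynomial time.*

**Corollary 2.** *Fix $k$ and $\varepsilon,\delta>0$. For metric instances the following can be computed in polynomial time.*

*(a) Within $\varepsilon L$, the change of the optimal value of the SHTP or SHPP under at most $k$ operations. An operation deletes a city, inserts a city, reweights the edges at a city, or forces or forbids an edge. The new weights need not be metric.*

*(b) For $k$ given cities, an order in which some tour of length at most $(1+\varepsilon)L$ visits them.*

*(c) Within $\varepsilon L^*$, the difference of the optimal tour lengths of two metrics $c,c'$ on $V$, where $L^*$ is the larger of these lengths. Here we assume that $\min\{c(e),c'(e)\}\ge\delta L^*$ whenever $c(e)\ne c'(e)$. The number of such edges is not restricted.*

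**Proof of Corollaries 1 and 2.** Fix a reference interface $\Phi_0$. There are polynomially many $O(k)$-interfaces, and Theorem 1 gives $\mathrm{opt}(\Phi)-\mathrm{opt}(\Phi_0)$ within $\varepsilon L/4$ for each of them. Consider a number of the form

$$\min_\Phi\{a(\Phi)+\mathrm{opt}(\Phi)\},\tag{1}$$

where the values $a(\Phi)$, possibly infinite, are known. We obtain this number minus $\mathrm{opt}(\Phi_0)$ within $\varepsilon L/4$. Hence we obtain the difference of two such numbers within $\varepsilon L/2$. We also find an interface attaining the minimum within $\varepsilon L/2$.

Call a city *special* if it is inserted, reweighted, an end of a forced or forbidden edge, an end of the required path, or listed in (b). If there is no such city, declare one city special. Removing the special cities from a solution leaves $O(k)$ subpaths. Enumerate the edges at the special cities and the first and last city of each subpath. Keep the choices that fit together into a feasible solution.

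For each choice, let $X_\Phi$ consist of the deleted and special cities of $V$ and the ends of the subpaths. Let the pairs be the ends of the subpaths with more than one city. There is such a subpath unless $n=O(k)$, in which case we use enumeration. The solutions consistent with the choice correspond exactly to the $\Phi$-covers.

So all optimal values in Corollary 1, (a) and (b) have the form (1). This proves (a) and (b). Subtracting $\varepsilon\hat L/(2\alpha)$ from estimates of error at most $\varepsilon L/(2\alpha)$ gives the one-sided bounds of Corollary 1. For its last statement, take $\varepsilon$ to be a large constant divided by $\log\log n$.

For (c), use the metric $\max\{c,c'\}$. An optimal tour for $c$ has at most $1/\delta$ edges on which $c\ne c'$. Its length is therefore the least cost of a tour in which at most $1/\delta$ chosen edges are priced by $c$ and the rest by $\max\{c,c'\}$. This has the form (1) with $O(1+1/\delta)$-interfaces, and the same is true for $c'$. The shortest tour for $\max\{c,c'\}$ has length at most $(1+1/\delta)L^*$, so it suffices to rescale $\varepsilon$. □

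## 3. Transfer in arbitrary metrics

In this section and the next, $H$ is the given $\Phi$-cover and $P$ is a shortest $\Psi$-cover. The cover $P$ appears only in the analysis. Put $A=X_\Phi\cup X_\Psi$ and $U=V\setminus A$. We may assume $U\ne\emptyset$, since otherwise $n\le2k$.

For nonempty $C\subseteq U$, an *$H$-run* of $C$ is a maximal block of consecutive cities of a sequence of $H$ which lies in $C$. The $P$-runs are defined likewise. Let $l_H(C)$ and $l_P(C)$ be the total lengths of the $H$-runs and the $P$-runs. Define

$$b(C)=\text{the number of runs of both kinds},\qquad w(C)=l_H(C)+l_P(C).$$

Then $b(C)\ge2$, $b(U)\le4k$ and $w(U)=O(L)$. An edge lying in runs of both kinds is always counted twice.

Let $K>4k$ be an integer. A partition of $U$ is *admissible* if it arises from $\{U\}$ by repeatedly splitting a part into two nonempty parts, each with $b<K$. Let $\psi$ be a strictly decreasing function on $[2,\infty)$ with $\psi(K)=0$, and put

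$$W(C)=w(C)/\psi(b(C)).$$

An admissible partition is *extremal* if it minimizes $\sum_CW(C)$ and has the most parts among all minimizers.

**Lemma 1.** *An extremal partition satisfies $\sum_CW(C)\le w(U)/\psi(4k)$.*

*Suppose that one of its parts $C$, with $b=b(C)$, is divided by one or more successive splits. Suppose that every set arising has at most $b'$ runs, where $b'\ge b$. Let $z$ be the total weight of the run edges of $C$ that are cut. Then $b'>b$ and*

$$z\le W(C)\,(\psi(b)-\psi(b')).$$

*Both statements remain true if all splits, including those defining admissibility, must keep certain given subsets of $U$ undivided.*

**Proof.** The first statement follows by comparison with $\{U\}$. If $b'\ge K$, then $b'>b$ and $\psi(b')\le0$, and the bound follows from $z\le w(C)=W(C)\psi(b)$.

If $b'<K$, the refined partition is admissible and has more parts. Extremality gives $(w(C)-z)/\psi(b')>W(C)$. This is the required inequality in strict form, and it excludes $b'=b$. □

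We shall twice use the following identity. Let $m$ be a function with positive integer values on a measure space $\Omega$, and let $I(M)$ be its integral over $\{m\le M\}$. Since $\sum_{M\ge m}\frac1{M(M+1)}=\frac1m$,

$$\text{measure of }\Omega=\sum_{M\ge1}\frac{I(M)}{M(M+1)}.\tag{2}$$

Write $\operatorname{diam}C=\max\{c(x,y):x,y\in C\}$.

**Lemma 2.** *For $\psi(b)=\ln\ln K-\ln\ln b$, every part $C$ of an extremal partition satisfies $b(C)\operatorname{diam}C\le10\,W(C)$.*

**Proof.** Write $b=b(C)$ and $W=W(C)$. Choose $x,y\in C$ with $c(x,y)=R=\operatorname{diam}C$, and put $f(v)=c(x,v)$. We may assume $R>0$. For $0\le r<R$, let $m(r)$ count the run edges $(u,v)$ of $C$ with $f(u)\le r<f(v)$. An edge is counted for a set of levels $r$ of measure at most $c(u,v)$. Every level separates $x$ from $y$.

Given an integer $M\ge0$, split $C$ successively at all levels with $m(r)\le M$. Each set arising has the form $\{v\in C:r_1<f(v)\le r_2\}$, possibly with one bound absent. A run of $C$ which leaves this set and returns must cross $r_1$ or $r_2$ upwards in between. So the set has at most $b+2M$ runs.

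Lemma 1 with $M=0$ shows that $m(r)\ge1$ everywhere. For $M\ge1$ it gives

$$I(M)\le W\bigl(\ln\ln(b+2M)-\ln\ln b\bigr)\le\frac{W}{\ln b}\ln\Bigl(1+\frac{2M}b\Bigr)\le\frac W{\ln b}\sum_{i=1}^M\frac2{b+i-1}.$$

By (2),

$$R\le\frac W{\ln b}\sum_{i\ge1}\frac2{i(b+i-1)}=\frac{2W}{(b-1)\ln b}\sum_{i=1}^{b-1}\frac1i\le\frac{10W}b .$$

The last step uses $b-1\ge b/2$ and $1+\ln b\le2.5\ln b$. □

**Proof of Theorem 2 for arbitrary metrics.** By Lemmas 1 and 2, for a suitable $K=2^{2^{O(1/\eta)}}$ there is an admissible partition with

$$S:=\sum_Cb(C)\operatorname{diam}C\le\eta L/2 .$$

Put $g=\sum_C(l_H(C)-l_P(C))$. For every part $C$, replace the first $P$-run of $C$ by all cities of $C$ in the order of $H$, and delete the other $P$-runs. This gives a $\Psi$-cover $P'$.

To bound its length, first keep the two ends of every $P$-run as extra visits. If $C$ has $h$ runs in $H$ and $p$ runs in $P$, we need $(h+1)+(p-1)=b(C)$ connecting edges inside $C$. Dropping the extra visits does not increase the length. Hence

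$$l(P')\le l(P)+g+S .$$

The same construction with $H$ and $P$ interchanged gives a $\Phi$-cover, so $\mathrm{opt}(\Phi)\le l(H)-g+S$. Adding the two inequalities yields

$$\mathrm{ex}(P')\le\mathrm{ex}(H)+2S\le\mathrm{ex}(H)+\eta L.$$

It remains to find a cover no longer than $P'$. Order $V\setminus X_\Psi$ by listing $U$ as in $H$ and then the remaining cities. A *bundle* is a family of at most $K+k$ disjoint paths whose vertex set is a union of at most $K+k$ intervals of this order. A single city is a *constructible* bundle. So is any bundle obtained from the union of two disjoint constructible bundles by concatenating some of the paths.

The *type* of a bundle is its vertex set together with the ordered pairs of ends of its paths. There are $n^{O(K)}$ types. The possible concatenations and their costs depend only on the types. So dynamic programming over increasing vertex sets finds a shortest constructible bundle of every type. We then try all ways of attaching the paths of a bundle on $V\setminus X_\Psi$ to distinct pairs of $\Psi$, joining unused pairs directly.

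The interiors of the sequences of $P'$ form a constructible bundle. Each part $C$ is a single path of $P'$, which can be built one city at a time. Its prefixes are unions of fewer than $K$ intervals. Next, undo the splits that produced the partition. Every set that occurs has fewer than $K$ runs in $H$, and it has no more runs in $P'$ than in $P$. Finally, add the at most $k$ cities of $A\setminus X_\Psi$ one at a time.

So the algorithm returns a cover of length at most $l(P')$. □

## 4. Faster transfer in symmetric metrics

Let $c$ be symmetric. We shall construct a graph which contains a good solution and which has small treewidth after a cheap contraction. It suffices to obtain excess $\mathrm{ex}(H)+O(\eta L)$ when $\eta$ is a power of $1/2$. Put

$$K=\lceil4ke^{1/\eta}\rceil,\qquad D=2K/\eta,\qquad\psi(b)=\ln(K/b).$$

Let $Q$ be the path through $U$ in the order of $H$. It contains all $H$-runs and has length $O(L)$. The *position* $\theta(v)$ is the length of $Q$ up to $v$. Thus $c(u,v)\le|\theta(u)-\theta(v)|$.

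A *scale* is an integer power of two. Let $\bar L=O(L)$ be the least scale with $\bar L\ge\max\{l(Q),\hat L\}$. Let $\sigma_0$ be the largest scale not exceeding $\eta\bar L/n$.

For a scale $\sigma$, a *$\sigma$-cell* is a nonempty set $\{v\in U:i\sigma\le\theta(v)<(i+1)\sigma\}$ with $i$ an integer. It is a subpath of $Q$. Its first and last cities are *$\sigma$-portals*. A portal at one scale is a portal at all smaller scales.

For $x\in U$ let $B(x,r)=\{v\in U:c(x,v)\le r\}$. If $r\ge\sigma_0$ is a scale, call this ball *sparse* when its positions can be covered by $D$ closed intervals of length $r$, and *dense* otherwise. For every scale $\sigma\le r$,

$$\text{a sparse ball of radius } r \text{ meets at most } 2Dr/\sigma \text{ cells of scale }\sigma.\tag{3}$$

Let $\rho(x)$ be the largest radius of a dense ball centered at $x$, or $0$ if there is none. Put

$$\bar c(u,v)=\max\{c(u,v),\rho(u),\rho(v)\}.$$

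Take an extremal partition among the admissible partitions that divide no dense ball. For a part $C$, let $N(C)$ be the set of ends of its runs. Then $|N(C)|\le2b(C)<2K$.

**Lemma 3.** *There are trees $T_C$ on the sets $N(C)$ with $\sum_C\bar c(T_C)=O(\eta L)$.*

**Proof.** Fix a part $C$ and abbreviate $N,b,w,W$. Let $f(v)$ be the distance from $v$ to $N$.

We first bound the dense balls meeting $C$. Such a ball $B(x,r)$ lies in $C$. By greedy selection it contains $D$ cities whose positions are pairwise more than $r$ apart. Consider their disjoint intervals $[\theta(v),\theta(v)+r]$. In each $H$-run of $C$, at most one of these cities has an interval extending beyond the end of the run. So at least $D-K\ge D/2$ of the intervals lie in the position ranges of the $H$-runs. These ranges have total length at most $w$. Consequently

$$\rho(x)\le2w/D\quad\text{for all }x\in C.\tag{4}$$

Associate with the ball the interval $J=[f(x)-2r,f(x)+2r]$. Suppose that position intervals chosen for two balls $B(x,r)$ and $B(x',r')$ intersect. The corresponding cities are then within distance $\max\{r,r'\}$. Hence $|f(x)-f(x')|\le2(r+r')$, and the two intervals $J$ intersect.

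It follows that balls with pairwise disjoint intervals $J$ have radii summing to at most $2w/D$. A finite family of intervals has a disjoint subfamily covering at least a third of its union. So the union $Z$ of all the intervals $J$ has measure at most $24w/D$.

Next we grow moats. For $r>0$, join two points of $N$ when their distance is at most $2r$. If the resulting graph is disconnected, each component $Y$ defines a *moat* $\{v\in C:c(v,Y)\le r\}$. Measure the pairs $(Y,r)$ by $dr$ times counting measure. By Kruskal's algorithm, a shortest tree $T_C$ on $N$ has length at most twice the total measure.

Moats of equal radius are disjoint, so each moat is a proper subset of $C$. The moats form a laminar family, and each contains a point of $N$. Suppose a moat of radius $r$ contains $u$ but not $v\in C$. A point of $N$ nearest to $u$ then belongs to $Y$, and so

$$f(u)\le r<f(u)+c(u,v).\tag{5}$$

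Thus an edge $uv$ is cut by moats of total measure at most $2c(u,v)$. If a moat divides a dense ball, apply (5) to the center and a city of the ball on the other side. This shows that $r\in Z$.

Call a moat *good* if $r\notin Z$. The other moats have total measure at most $2K\cdot24w/D=O(\eta w)$.

For a good moat, let $m$ be the number of run edges of $C$ that it cuts. Split $C$ successively by all good moats with $m\le M$. Each set arising is $C$ or a moat, with at most $2b$ disjoint moats removed. It therefore has at most $b+(2b+1)M\le b(1+3M)$ runs. Lemma 1 gives $m\ge1$ and $I(M)\le2W\ln(1+3M)$. By (2), the good moats have measure $O(W)$.

Hence $l(T_C)=O(W+\eta w)$. By (4), passing from $c$ to $\bar c$ adds at most $2K\cdot2w/D=O(\eta w)$. Finally, $\sum_CW(C)\le\eta w(U)$ by Lemma 1. □

Define a graph $\Gamma$ on $U$, weighted by $c$, as follows. It contains the edges of $Q$. For each pair $u,v\in U$, let $\sigma$ be the least scale with $\sigma\ge\max\{\sigma_0,\eta\bar c(u,v)\}$. If the $\sigma$-cells of $u$ and $v$ differ, join their first cities by a *chord of level $\sigma$*. This graph can be computed without knowing $P$. It has two properties.

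(i) Both ends of an edge of length $\lambda>0$ are $\sigma$-portals for some $\sigma\ge\eta\lambda/3$. For a chord take its level, since $\lambda\le\sigma/\eta+2\sigma$. For an edge of $Q$ take the scale with $\sigma\le\lambda<2\sigma$.

(ii) Each end of a chord of level $\sigma$ is within distance $\sigma$ of a city $u$ such that $B(u,r)$ is sparse for all scales $r>\sigma/\eta$.

Let $\Gamma^+$ arise from $\Gamma$ by adding the cities of $A$ with all their incident edges.

**Lemma 4.** *The graph $\Gamma^+$ contains walks which join the pairs of $\Psi$, together visit $V\setminus X_\Psi$, and have total length at most $\mathrm{opt}(\Psi)+\mathrm{ex}(H)+O(\eta L)$.*

**Proof.** Regard each sequence of $P$ as a multigraph. In every part $C$ that it visits, replace its runs by $T_C$. For each $C$, add all $H$-runs of $C$ to one of the multigraphs visiting $C$. Each multigraph is still connected.

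In each multigraph, the cities of odd degree in $C$ belong to $N(C)$. Their number is even, because an even number of edges leave $C$. So doubling some edges of $T_C$ makes all these degrees even. Degrees in $A$ have not changed. Euler's theorem now gives walks with the required ends which together visit $V\setminus X_\Psi$.

Besides edges of $H$-runs and edges meeting $A$, these walks use $O(n)$ other edges, which we call *jumps*. A jump is a tree edge or an edge of $P$ between different parts. An edge of the second kind has $\bar c=c$, since no dense ball is divided. Define $g$ as in section 3. With jumps priced by $\bar c$, the walks cost at most

$$l(P)+g+2k\sum_C\bar c(T_C).$$

Interchanging $H$ and $P$ in this construction gives $g\le\mathrm{ex}(H)+2k\sum_Cl(T_C)$. By Lemma 3, the cost is at most $\mathrm{opt}(\Psi)+\mathrm{ex}(H)+O(\eta L)$, which is $O(L)$.

Now replace each jump $uv$ by a walk in $\Gamma$. With $\sigma$ as in the definition of $\Gamma$, go along $Q$ to the first city of the $\sigma$-cell of $u$, take the chord if there is one, and go along $Q$ to $v$. This adds at most $4\sigma\le4\sigma_0+8\eta\bar c(u,v)$. The total increase is $O(\eta L)$. □

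We use two standard facts on treewidth [6, Chapter 7]. First, suppose that for every vertex set $Y$ of a graph one can delete at most $p$ vertices so that each component contains at most $|Y|/2$ vertices of $Y$. Then the treewidth is $O(p)$. Second, for a graph of treewidth $t$, a tree decomposition of width $O(t)$ can be found in time $2^{O(t)}n^{O(1)}$.

**Lemma 5.** *One can find, in time polynomial in the input size and $1/\eta$, a set $F$ of edges of $Q$ such that $l(F)=O(\eta L)$ and the contracted graph $\Gamma/F$ has treewidth at most $2^{O(1/\eta)}\log\log(4n)$.*

**Proof.** Let $\Lambda\ge2$ be a power of two, to be fixed below. Call $(x,r)$ a *site* if $r\in[\sigma_0,\bar L]$ is a scale, $x$ is the first city of an $r$-cell, and $B(x,2r)$ lies in a sparse ball of radius $16r$.

For a site, put $h=r/\Lambda$. Given $R\in[r,2r]$, mark the following:

- every $h$-cell containing a city $v$ with $R-3h/\eta<c(x,v)\le R$;
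- for each scale $h<\sigma<r$, every $\sigma$-portal $v$ with $R-3\sigma/\eta<c(x,v)\le R$;
- every $r$-portal in $B(x,R)$.

By (i), the inner end of every edge leaving $B(x,R)$ is marked or lies in a marked cell.

By (3), the ball $B(x,2r)$ meets $O(Dr/\sigma)$ cells of each scale $\sigma\le r$. For uniformly random $R$, a cell or portal is marked at scale $\sigma$ with probability $O(\sigma/(\eta r))$. So some $R=R(x,r)$ gives at most $q=O(D\eta^{-1}\log\Lambda)$ marks. We find it by checking the polynomially many intervals on which the marks are constant.

Let $F$ consist of the edges of $Q$ inside marked cells, over all sites. There are $O(\log(2n/\eta))$ scales $r$, each with at most $2\bar L/r$ sites. Hence

$$l(F)=O\bigl(q\bar L\log(2n/\eta)/\Lambda\bigr).$$

Choosing $\Lambda$ of order $(D\eta^{-2}\log(2n/\eta))^2$ makes this $O(\eta L)$. It remains to show that the treewidth is $O(Dq)$.

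If there are no chords, $\Gamma$ is a path. Otherwise, vertices of $\Gamma/F$ containing no chord end have degree at most two. Contract them into neighbors along $Q$, and call the result $\Gamma^\circ$. The treewidth of $\Gamma/F$ is at most the maximum of $2$ and the treewidth of $\Gamma^\circ$.

Let $Y$ be a nonempty set of vertices of $\Gamma^\circ$. Represent each by one chord end that it contains. Let $r\ge4\sigma_0$ be the least scale at which some ball $B(y,r)$ contains more than half of $Y$. Then $r\le4\bar L$. Let $\sigma$ be the least level of a chord with an end in $B(y,r)$, and take $u$ as in (ii) for that end. Then $B(y,r)\subseteq B(u,2r+\sigma)$.

CASE $1^o$: $\sigma\ge\eta r/4$. The ball $B(y,r)$ lies in the sparse ball $B(u,16\sigma/\eta)$. All chord ends in $B(y,r)$ are $\sigma$-portals, so by (3) there are $O(D/\eta)$ of them. Deleting the vertices that contain them removes more than half of $Y$.

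CASE $2^o$: $\sigma<\eta r/4$. Then $r\ge8\sigma_0$, so no ball of radius $r/2$ contains more than half of $Y$. The ball $B(u,4r)$ is sparse. Hence $B(y,r)$ meets $O(D)$ cells of scale $r/4$. If $x$ is the first city of one of these cells, then $B(x,r/2)\subseteq B(u,4r)$, so $(x,r/4)$ is a site. The balls $B(x,R(x,r/4))$ cover $B(y,r)$ and have radius at most $r/2$.

Delete the $O(Dq)$ vertices of $\Gamma^\circ$ containing the marks of these sites. Each remaining component lies inside one of these balls or is disjoint from all of them. In both cases it contains at most half of $Y$. □

**Proof of Theorem 2 for symmetric metrics.** Since $|A|\le2k$, the graph $\Gamma^+/F$ has treewidth $t\le a\log\log(4n)$, where $a=2^{O(1/\eta)}$. In this graph we find shortest walks which join the pairs of $\Psi$ and together visit all vertices outside $X_\Psi$.

Each walk may be taken to be a connected multigraph with prescribed degree parities and edge multiplicities at most two. The usual dynamic program on a tree decomposition therefore applies. For each of the at most $k$ walks it records the bag vertices used, their parities, their partition into components, and whether the walk is complete. It takes time $2^{O(t\log t)}n^{O(1)}$. Since $t^2\le a^4+(\log\log(4n))^4$, this is $2^{2^{O(1/\eta)}}n^{O(1)}$.

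Contraction does not increase lengths, so the walks found satisfy the bound of Lemma 4. To undo the contraction, add to each walk every contracted subpath that it visits, and double edges of that subpath to restore the parities. This costs at most $2k\,l(F)=O(\eta L)$. Shortcutting gives the required $\Psi$-cover. □

## 5. A matching lower bound and conclusions

As in [15], a penalty vector $p$ changes the weights to $c(u,v)+p(u)+p(v)$. It *proves a zero duality gap* for a tour (path) $H^o$ if $H^o$ is a shortest 1-tree (spanning tree) for the changed weights. ETH implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

**Theorem 3.** *Suppose that a symmetric metric instance of the SHTP or SHPP is given together with an optimal solution $H^o$ and penalties proving a zero duality gap. The following hold both for upper and for lower tolerances.*

*(a) For some constant $\gamma>0$, it is NP-hard to distinguish tolerance $0$ from tolerance at least $\gamma L/\log n$.*

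*(b) Under ETH, no algorithm computes a tolerance within $\varepsilon L$ in time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$.*

*(c) Under ETH, no polynomial algorithm computes a tolerance within $o(L/\log\log n)$.*

**Proof.** We use the following form of the PCP theorem [7]. For some $\gamma_0>0$, 3-SAT reduces in polynomial time to distinguishing satisfiable formulas from formulas in which every assignment violates at least $\gamma_0m$ of the $m$ clauses. Each clause has three distinct variables, and each variable occurs in at most five clauses.

*A weighted formula.* Take a complete binary tree of depth $h=\lceil\log_2m\rceil$. Give each node $a$ of depth $i$ a new variable $z_a$ of weight $2^{-i}$. If $a$ has a parent $a'$, add the clause $\neg z_{a'}\vee z_a$ of weight $2^{-i}$. Assign each original clause $C$ to its own leaf $a$, and replace it by $\neg z_a\vee C$. These clauses and the original variables get weight $2^{-h}$. The total weight is $O(h)$.

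Setting all variables false satisfies the new formula. If the original formula is satisfiable, the new one can also be satisfied with the root variable true.

Suppose instead that every assignment violates $\gamma_0m$ original clauses, and that the root variable is true. Each violated original clause forces a violated new clause on the way from the root to its leaf, or at the leaf. A clause of weight $2^{-i}$ accounts for at most $2^{h-i}$ leaves. So the violated clauses have total weight at least $\gamma_0m2^{-h}\ge\gamma_0/2$.

*The graph.* We add weights to the textbook reduction to Hamiltonicity [17]. A variable with $d$ occurrences gets a row of vertices

$$r,\ s_0,\ a_1,\ b_1,\ s_1,\ \dots,\ a_d,\ b_d,\ s_d,\ r',$$

with arcs in both directions between neighbors. It also gets an entry vertex with arcs to $r$ and $r'$. Each clause gets a vertex $q$. If the $i$-th occurrence of the variable is in this clause, add the arcs $a_i\to q\to b_i$ for a positive occurrence and $b_i\to q\to a_i$ for a negative one. Every vertex gets the weight $\omega$ of its variable or clause.

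Order the variables by nonincreasing weight. Add arcs from both ends of each row to the next entry vertex. From both ends of the last row, return to the first entry vertex through one directed path of new vertices with weights $2^{-h},2^{-h+1},\dots,1$. The weights of adjacent vertices differ by a factor of at most two.

Replace each vertex $v$ by an undirected path $v^{\rm in}v^{\rm mid}v^{\rm out}$, whose three cities have weight $\omega(v)$. Replace each arc $u\to v$ by the edge $u^{\rm out}v^{\rm in}$. Let $E$ be the resulting edge set. For distinct cities put

$$c(u,v)=\omega(u)+\omega(v)+\begin{cases}0&uv\in E,\\ \max\{\omega(u),\omega(v)\}&uv\notin E.\end{cases}$$

This is a metric. To see it, let $\omega(u)\ge\omega(v)$ and let $x$ be a third city. If $ux\in E$, then $2\omega(x)\ge\omega(u)$. Otherwise $c(u,x)$ contains an extra term of at least $\omega(u)$. In both cases $c(u,x)+c(x,v)\ge2\omega(u)+\omega(v)\ge c(u,v)$.

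The length of a tour is $2\sum\omega$ plus the extra terms of its edges outside $E$. A satisfying assignment gives a tour inside $E$. It passes true rows from left to right and false rows from right to left, and it visits each clause from one true literal. Let $H^o$ be such a tour for the all-false assignment. It is optimal, and $L=2\sum\omega=O(\log m)$. With the penalties $-\omega$, all weights are nonnegative and vanish on $H^o$. So these penalties prove a zero duality gap.

In the row of the root variable, let $e_0$ and $e_1$ be the edges of the arcs $s_0\to r$ and $r\to s_0$. Then $e_0\in H^o$ and $e_1\notin H^o$. If the original formula is satisfiable, then $\tau^+(e_0)=\tau^-(e_1)=0$.

*The unsatisfiable case.* Consider a tour which avoids $e_0$ or contains $e_1$. Call a vertex of the digraph *clean* if all tour edges at its three cities belong to $E$. A clean vertex has exactly one used incoming arc and one used outgoing arc. Two clean vertices cannot form a cycle of used arcs.

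In a row of clean vertices, each $s_i$ is therefore passed rightwards or leftwards. We claim that all are passed in the same direction. Take a positive occurrence $s,a,b,s'$; a negative one is its mirror image. The only in-neighbors of $a$ are $s$ and $b$. The only out-neighbors of $b$ are $a$ and $s'$. If $s\to a$ and $s'\to b$ were used, then $b$ would have no possible outgoing arc. If $a\to s$ and $b\to s'$ were used, then $a$ would have no possible incoming arc. This proves the claim.

Set a variable false if its row is clean and passed leftwards, and true otherwise. By the choice of the tour, the root variable is true.

Suppose that a clause vertex $q$ and the rows of its variables are clean. If $q$ is entered from the vertex $a$ of a positive occurrence, then $a\to s$ is unused, so that variable is true. The negative case is symmetric. Hence the clause is satisfied.

So every violated clause can be charged to an unclean vertex of at least its own weight, either its own vertex or one in a row of its variables. No vertex is charged more than five times. The unclean vertices thus have total weight at least $\gamma_0/10$, and the extra terms of the tour sum to at least $\gamma_0/20$. Therefore

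$$\tau^+(e_0)\ge\gamma_0/20,\qquad\tau^-(e_1)\ge\gamma_0/20 .$$

*The three statements.* Since $n=\Theta(m)$ and $L=O(\log m)$, statement (a) follows.

Start from 3-SAT with $N$ variables, so that $m=N^{O(1)}$. An algorithm as in (b), run with a suitable $\varepsilon=\Theta(1/\log m)$, would decide satisfiability in time $2^{N^{o(1)}}$.

For (c), lengthen the return path so that its weights first halve for $2^{\lceil\sqrt N\rceil}$ steps and then double up to $1$. This adds $O(1)$ to $L$. Now $n=2^{\Theta(\sqrt N)}$ and $L=O(\log N)=O(\log\log n)$. The algorithm would have error $o(1)$ and would decide satisfiability in time $2^{O(\sqrt N)}$.

For the SHPP, take as ends the cities $v^{\rm in}$ and $v^{\rm mid}$ of the first entry vertex. Hamiltonian paths between them correspond to tours containing the edge $v^{\rm in}v^{\rm mid}$. Every tour inside $E$ contains this edge, so the same argument applies. □

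For symmetric metrics, Corollary 1 and Theorem 3 determine how accurately tolerances can be computed. Under ETH, the best worst-case additive error attainable in polynomial time is $\Theta(L/\log\log n)$. The answer is the same whether one is given only the weights, or also an optimal solution and a dual proof of its optimality.

The running times are far too large for practical use. For asymmetric metrics our exponent of $n$ depends on $\varepsilon$, and we do not know whether this dependence can be removed.
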